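\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tol}{\stackrel{\mathcal{L}}{\to}}
\DeclareMathOperator{\tr}{tr}

\title[Efficient estimation of multivariate fOU processes]{Asymptotically Efficient Drift Estimation of Multivariate Fractional Ornstein-Uhlenbeck Processes with Arbitrary Hurst Parameters}
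\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study estimation of the drift matrix and the mean of a continuously observed ergodic fractional Ornstein-Uhlenbeck process in $\R^d$. The components of the noise may be correlated and have arbitrary Hurst parameters $H_1,\dots,H_d\in(0,1)$. We show that the model is locally asymptotically normal if and only if $\max_{i,j}(H_i-H_j)\le 1/2$. In all cases we find the limit of the likelihood ratio, the efficient rates and the exact local asymptotic minimax risk, and we show that maximum likelihood attains this risk for losses of polynomial growth. The theorems of Chiba and Takabatake are the case $d=1$, $H_1<1/2$.
\end{abstract}

\maketitle

\section{Introduction}
Let $X$ be the $\R^d$-valued solution of the stochastic differential equation
\begin{equation}\label{sde}
\mathrm{d}X_t=a(X_t)\dd t+\mathrm{d}B_t,\qquad X_0=x_0\in\R^d,\quad t\in[0,T],
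\end{equation}
where $B$ is a multivariate fractional Brownian motion (fBm). Its $i$-th component is an fBm with Hurst parameter $H_i\in(0,1)$, and different components may be correlated. The law of $B$ is known, the path $(X_t)_{t\in[0,T]}$ is observed, and $T\to\infty$. We treat the ergodic fractional Ornstein-Uhlenbeck (fOU) process in the two parameterizations
\begin{align}
a(x)&=-Ax+\gamma, &\theta&=(A,\gamma),\label{par1}\\
a(x)&=-A(x-\mu), &\vartheta&=(A,\mu).\label{par2}
\end{align}
Here $\gamma=A\mu$, and the $d\times d$ matrix $A$ is \emph{stable}, meaning that its eigenvalues have positive real parts.

For $d=1$, the maximum likelihood estimator (MLE) was analyzed in \cite{KL,BK} for a known mean and in \cite{LR,TXY} for an unknown mean. Chiba and Takabatake \cite{CT} proved local asymptotic normality (LAN) in both parameterizations for $d=1$ and $H_1<1/2$. They used non-diagonal rate matrices in the manner of \cite{BF}, and they obtained joint asymptotic normality of the MLEs and minimax lower bounds. LAN is also known for nonlinear drifts \cite{LNT,Ch} and for stationary Gaussian sequences with unknown mean \cite{TYZ}, and high-dimensional drift matrices are estimated in \cite{Lasso}. The equations in these works have a single Hurst parameter. Dugo, Giorgio and Pigato \cite{DGP1,DGP2} introduced \eqref{sde} with unequal $H_i$ and diagonal $A$ as a model of multivariate rough volatility, and they studied moment estimators. To our knowledge, no efficiency theory for the drift is available when the $H_i$ differ.

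In this paper we extend the main theorems of \cite{CT} to every dimension, every stable matrix, every vector of Hurst parameters and every non-degenerate correlation structure. Put $D:=\max_{i,j}(H_i-H_j)$. Our contributions are the following.
\begin{enumerate}
\item We determine the efficient rates. The rate for the $(i,j)$ entry of the drift matrix is
\[
\begin{array}{c|cccc}
H_j-H_i&\le-1/2&\in(-1/2,1/2)&=1/2&>1/2\\ \hline
\text{rate}&\text{exact recovery}&\sqrt T\rule{0pt}{2.6ex}&\sqrt{T\log T}&T^{H_j-H_i}
\end{array}
\]
Exact recovery means that the path on any interval $[0,T]$ determines $A_{ij}$. In a row where one of the last two cases occurs, the rates refer to the entries of $(\widehat A_T-A)A^{-1}$.
\item We prove that LAN holds \emph{if and only if} $D\le1/2$. This includes all systems with rough components only. For $D>1/2$ the limiting information is random, although the process is ergodic, and we identify the limit.
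\item We prove convergence of all moments of the MLEs, locally uniformly in the parameter. We compute the exact local asymptotic minimax risk for every $D$ and show that the MLEs attain it. For $d=1$ this shows that the mean square lower bounds of \cite{CT} are attained, which does not follow from the convergence in law proved there.
\end{enumerate}

The proofs in \cite{CT} use an explicit kernel that turns an fBm into a Wiener process. We work instead with the Cameron-Martin norm of $B$ and obtain the likelihood from Ramer's formula. Self-similarity reduces the information to the norm of a single complex exponential on $(0,1)$. Convergence of the resulting spectral integral at infinity decides whether the laws are equivalent, and its behavior at zero decides the rate. For $D>1/2$ the H\'ajek-Le Cam theorem does not apply, so we prove the minimax bound by a Bayes argument with a two-scale prior. A similar passage from normal to mixed normal limits at a memory gap of $1/2$ is known in fractional cointegration \cite{Je,HR,JN}. The independence that produces mixed normality here is the one exploited by Phillips \cite{Ph} for cointegrated systems.

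Section~\ref{s:not} fixes notation, and Section~\ref{s:pre} describes the likelihood and the MLEs. The main results are stated in Section~\ref{s:main} and the efficiency results in Section~\ref{s:eff}. All proofs are in Section~\ref{s:proof}.

\section{Notation}\label{s:not}
Write $H:=\mathrm{diag}(H_1,\dots,H_d)$, $c^{H}:=\mathrm{diag}(c^{H_1},\dots,c^{H_d})$ and $H_{\max}:=\max_iH_i$. The standard basis of $\R^d$ is $(e_i)$, the conjugate transpose is $^*$, and $|\cdot|$ is the Euclidean or Frobenius norm. We put $\widehat\phi(\lambda):=\int e^{-\ii\lambda t}\phi(t)\dd t$, and $(\phi,y):=\int\phi^*y\dd t$ is the pairing of a test function with a distribution. Constants implied by $\lesssim$ and $O(\cdot)$ are locally uniform in the stable parameter.

\begin{enumerate}
\item \emph{The noise.} Let $S$ be a Hermitian positive definite matrix. Put $S(\lambda):=S$ for $\lambda>0$, $S(\lambda):=\overline S$ for $\lambda<0$, and
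\[
f(\lambda):=|\lambda|^{1/2-H}S(\lambda)|\lambda|^{1/2-H}.
\]
On $(\Omega,\mathcal A,\PP)$, let $\cZ$ be a $\mathbb C^d$-valued Gaussian random spectral measure with $\overline{\cZ(\mathrm d\lambda)}=\cZ(-\mathrm d\lambda)$ and $\E[\cZ(\mathrm d\lambda)\cZ(\mathrm d\lambda)^*]=f(\lambda)\dd\lambda/(2\pi)$. The multivariate fBm is the continuous version of $B_t=\int(e^{\ii\lambda t}-1)(\ii\lambda)^{-1}\cZ(\mathrm d\lambda)$; see \cite{DP}. Its distributional derivative satisfies
\[
\E|(\phi,\dot B)|^2=\|\phi\|_f^2:=\frac1{2\pi}\int\widehat\phi^{\,*}f\widehat\phi\dd\lambda .
\]
For $d=1$ and $S=\sigma^2\Gamma(2H+1)\sin(\pi H)$, $B$ is $\sigma$ times a standard fBm.

\item \emph{The Cameron-Martin space.} Let $\cC_T$ be the Hilbert space of $\R^d$-valued distributions $y$ on $(0,T)$ such that
\[
\|y\|_T:=\sup\{|(\phi,y)|:\ \phi\in C_c^\infty((0,T);\R^d),\ \|\phi\|_f\le1\}<\infty .
\]
We use the same notation for its complexification. By the Riesz theorem there is an isometry $W_T$ from $\cC_T$ onto the Gaussian space spanned by $(B_t)_{t\in[0,T]}$ such that $\E[W_T(y)(\phi,\dot B)]=(\phi,y)$. Thus $y$ is the derivative of the Cameron-Martin path $t\mapsto\E[W_T(y)B_t]$. The process $B^{(T)}_s:=T^{-H}B_{Ts}$ has the law of $B$. Hence
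\begin{equation}\label{scaling}
y\mapsto T^{1-H}y(T\,\cdot)
\end{equation}
is an isometry from $\cC_T$ onto $\cC_1$, and it carries $W_T$ to the map $W_1$ built from $B^{(T)}$.

\item \emph{The divergence.} Let $(y_n)$ be an orthonormal basis of $\cC_T$. We call a random element $b$ of $\cC_T$ \emph{affine} if $b=\E b+\sum_nW_T(y_n)Ky_n$ for a Hilbert-Schmidt operator $K$. Then $Ky=\E[W_T(y)b]$, and $b$ has covariance operator $KK^*$. The divergence (Skorokhod integral) of $b$ is
\[
\delta_T(b):=\sum_n\bigl(\langle b,y_n\rangle_TW_T(y_n)-\E[\langle b,y_n\rangle_TW_T(y_n)]\bigr).
\]
The series converges in $L^2(\PP)$, its sum does not depend on the basis, and
\begin{equation}\label{iso}
\E[\delta_T(b)^2]=\E\|b\|_T^2+\tr K^2\le2\E\|b\|_T^2 .
\end{equation}

\item \emph{Index sets.} Let $\cJ_0$, $\cJ_1$ and $\cJ_2$ be the sets of pairs $(i,j)$ with $|H_j-H_i|<1/2$, $H_j-H_i=1/2$ and $H_j-H_i>1/2$ respectively, and let $\cJ$ be their union. Let $\cU$ be the space of real matrices supported on $\cJ$, and $\cV:=\cU\times\R^d$. Elements of $\cV$ are written $h=(u,v)$, and $u^{(k)}$ is the part of $u$ supported on $\cJ_k$. Put
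\[
\cR:=\{i:H_i<H_{\max}-1/2\},
\]
and let $\sP:\cV\to\cV$ set the coordinates $v_i$, $i\in\cR$, to zero. Note that $\cJ_2\subset\cR\times\cR^c$. If $D\le1/2$, then $\cJ_2$ and $\cR$ are empty and $\sP$ is the identity.
\end{enumerate}

\section{Preliminary Results of Multivariate fOU Process}\label{s:pre}
\subsection{Stationary Solution}
For every $\theta=(A,\gamma)$, stable or not, \eqref{sde} has a pathwise unique solution. We denote its law on $C([0,T];\R^d)$ by $P_\theta^T$ and the corresponding expectation by $E_\theta^T$. For stable $A$, put
\[
G(\lambda):=(\ii\lambda I+A)^{-1},\qquad \bar X_t:=\int e^{\ii\lambda t}G(\lambda)\,\cZ(\mathrm d\lambda).
\]
The centered stationary process $\bar X$ solves $\mathrm d\bar X_t=-A\bar X_t\dd t+\mathrm dB_t$, so
\begin{equation}\label{stat}
X_t=\mu+\bar X_t+e^{-At}(x_0-\mu-\bar X_0).
\end{equation}

\subsection{Representation of Likelihood Ratio}
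Unlike in the scalar case, the laws $P_\theta^T$ need not be equivalent.

\begin{proposition}\label{p:lr}
Let $T>0$.
\begin{enumerate}
\item Let $X$ solve \eqref{sde} with a stable parameter $\theta$, and let $(U,g)\in\cV$. Then $b:=g-UX$ is an affine element of $\cC_T$, its operator satisfies $\tr K^2=0$, and $P^T_{\theta+(U,g)}$ is equivalent to $P_\theta^T$ with
\begin{equation}\label{lr}
\frac{\mathrm dP^T_{\theta+(U,g)}}{\mathrm dP^T_\theta}(X)=\exp\Bigl(\delta_T(b)-\frac12\|b\|_T^2\Bigr).
\end{equation}
\item If $(i,j)\notin\cJ$, there is a measurable function of the path that equals $A_{ij}$, $P_\theta^T$-a.s., for every stable $\theta$.
\end{enumerate}
In particular, the laws for two stable parameters are equivalent if their difference lies in $\cV$, and singular otherwise.
\end{proposition}

By part (2), we may treat the entries $A_{ij}$ with $(i,j)\notin\cJ$ as known. There are no such entries if $D<1/2$. We therefore fix a stable $\theta_*$, let the parameter range over $\theta_*+\cV$, and write $\Theta$ for the set of stable points of $\theta_*+\cV$.

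\subsection{Maximum Likelihood Estimators}
For $k=(U,g)\in\cV$, write the exponent in \eqref{lr} as $\langle k,\zeta_T(\theta)\rangle-\frac12\langle k,\Gamma_Tk\rangle$. The form $\langle k,\Gamma_Tk\rangle=\|g-UX\|_T^2$ depends on the path only. The chain rule for densities gives $\zeta_T(\theta)=\zeta_T(\theta_*)-\Gamma_T(\theta-\theta_*)$ a.s. Hence the MLE over $\theta_*+\cV$ satisfies
\begin{equation}\label{mle}
\widehat\theta_T=(\widehat A_T,\widehat\gamma_T):=\theta_*+\Gamma_T^{-1}\zeta_T(\theta_*)=\theta+\Gamma_T^{-1}\zeta_T(\theta)\quad\text{a.s., for each }\theta\in\Theta .
\end{equation}
Proposition~\ref{p:key} below shows that $\Gamma_T$ is a.s.\ invertible for large $T$. For \eqref{par2} we put $\widehat\vartheta_T:=(\widehat A_T,\widehat\mu_T)$, where
\[
\widehat\mu_T:=\begin{cases}\widehat A_T^{-1}\widehat\gamma_T&\text{if $\widehat A_T$ is invertible and $|\widehat A_T^{-1}|\le T$},\\0&\text{otherwise}.\end{cases}
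\]
The truncation ensures that $\widehat\mu_T$ has moments. It changes the MLE only on an event of probability $O(T^{-p})$ for every $p$; see Section~\ref{s:pmu}.

\section{Main Results}\label{s:main}
We first define the rate matrices. For $T\ge2$ and $\theta\in\Theta$, put
\[
r_{ij}:=\begin{cases}\sqrt T&\text{if }H_j-H_i<1/2,\\ \sqrt{T\log T}&\text{if }H_j-H_i=1/2,\\ T^{H_j-H_i}&\text{if }H_j-H_i>1/2,\end{cases}
\qquad
C_i:=\begin{cases}A&\text{if }H_i\le H_{\max}-1/2,\\ I&\text{otherwise},\end{cases}
\]
and $U_T(u):=\sum_{(i,j)\in\cJ}u_{ij}r_{ij}^{-1}e_ie_j^*C_i$. If $H_i\le H_{\max}-1/2$, then $H_i<1/2$ and the whole $i$-th row belongs to $\cJ$. So $U_T$ is a linear bijection of $\cU$. The rate matrices for \eqref{par1} and \eqref{par2} are the linear bijections of $\cV$ given by
\begin{align*}
\varphi_T(\theta)(u,v)&:=\bigl(U_T(u),\ U_T(u)\mu+T^{H-1}v\bigr),\\
\Psi_T(\theta)(u,v)&:=\bigl(U_T(u),\ A^{-1}T^{H-1}v\bigr).
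\end{align*}

Next we define the limit at $\theta_0\in\Theta$. With $G$ and $C_i$ evaluated at $A_0$, put $U_\circ(u):=\sum_{(i,j)\in\cJ_0}u_{ij}e_ie_j^*C_i$ and
\begin{equation}\label{F}
\cF(u):=\frac1{2\pi}\int_{\R}\tr\bigl(f^{-1}U_\circ(u)GfG^*U_\circ(u)^*\bigr)\dd\lambda+\frac1\pi\tr\bigl(S^{-1}u^{(1)}Su^{(1)*}\bigr).
\end{equation}
This form is positive unless $u^{(0)}=u^{(1)}=0$. Put also $b_\infty(h):=v-u^{(2)}\dot B$. Section~\ref{s:cm} shows that $\cF$ is finite and that $b_\infty(h)$ is an affine element of $\cC_1$. Let $N$ be a centered Gaussian vector in $\cU$, independent of $B$, with $\E\langle u,N\rangle^2=\cF(u)$. Define a random vector $\Delta$ and a symmetric matrix $\cI$ by
\begin{equation}\label{limit}
\langle h,\Delta\rangle:=\langle u,N\rangle+\delta_1(b_\infty(h)),\qquad
\langle h,\cI h\rangle:=\cF(u)+\|b_\infty(h)\|_1^2 .
\end{equation}
If $D\le1/2$, then $b_\infty(h)=v$, so $\cI$ is deterministic and $\Delta\sim\mathcal N(0,\cI)$.

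In the next three theorems, $T\to\infty$ along any sequence, $\theta_T\to\theta_0$ in $\Theta$, and laws are taken under $P_{\theta_T}^T$. We write $\vartheta_T$ for the same point in the parameterization \eqref{par2}, and $Z$ for a standard normal vector in $\cV$ independent of $\cI$.

\begin{theorem}\label{t:mle}
The matrix $\cI$ is a.s.\ positive definite, and
\[
\varphi_T(\theta_T)^{-1}(\widehat\theta_T-\theta_T)\tol(\widehat u,\widehat v):=\cI^{-1}\Delta
\]
with convergence of all moments. Moreover, $\sP\cI^{-1}\Delta$ has the law of $\sP\cI^{-1/2}Z$. In particular, the limit is $\mathcal N(0,\cI^{-1})$ if $D\le1/2$, and $\widehat u$ is mixed normal for every $D$.
\end{theorem}

\begin{theorem}\label{t:mu}
With convergence of all moments,
\[
\Psi_T(\theta_T)^{-1}(\widehat\vartheta_T-\vartheta_T)\tol\bigl(\widehat u,\ (I-\widehat u^{(2)})\widehat v\bigr).
\]
\end{theorem}

Thus the two parameterizations have the same limit if $D\le1/2$. If $D>1/2$, a quadratic term survives in the limit for $\mu$.

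Recall that LAN at a point means the following. For some deterministic invertible rate matrices, and for each $h$, the log-likelihood ratio equals $\langle h,\Delta_T'\rangle-\frac12\langle h,Jh\rangle+o_P(1)$, where $J$ is deterministic and positive definite and $\Delta_T'\tol\mathcal N(0,J)$.

\begin{theorem}\label{t:lan}
Put $\Delta_T:=\varphi_T(\theta_T)^*\zeta_T(\theta_T)$ and $\cI_T:=\varphi_T(\theta_T)^*\Gamma_T\varphi_T(\theta_T)$. Then
\begin{equation}\label{laq}
\log\frac{\mathrm dP^T_{\theta_T+\varphi_T(\theta_T)h}}{\mathrm dP^T_{\theta_T}}=\langle h,\Delta_T\rangle-\frac12\langle h,\cI_Th\rangle,\qquad(\Delta_T,\cI_T)\tol(\Delta,\cI).
\end{equation}
\begin{enumerate}
\item If $D\le1/2$, then LAN holds at every $\theta_0\in\Theta$ with information $\cI$. The rate matrix is $\varphi_T(\theta_0)$ for \eqref{par1} and $\Psi_T(\theta_0)$ for \eqref{par2}.
\item If $D>1/2$, then LAN fails at every $\theta_0\in\Theta$, in both parameterizations and for every choice of rate matrices.
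\end{enumerate}
\end{theorem}

\begin{remark}[\textit{The scalar case}]\label{r:scalar}
Let $d=1$, $A=\alpha$ and $H<1/2$. Then $\cF(u)=\frac{u^2}{2\pi}\int(\alpha_0^2+\lambda^2)^{-1}\dd\lambda=u^2/(2\alpha_0)$. The information for a constant drift is $\|1\|_1^2=(\sigma^2\lambda_H)^{-1}$, where $\lambda_H=2H\Gamma(3-2H)\Gamma(H+\frac12)/\Gamma(\frac32-H)$; see \cite[Section 6.1]{CT}. Assumption 4.1 of \cite{CT} on a rate matrix $\varphi_T'$ says that $\varphi_T(\theta_0)^{-1}\varphi_T'$ has an invertible limit. So the three theorems above contain Theorems 4.4, 4.5 and 4.7 of \cite{CT}.
\end{remark}

\section{Asymptotic Efficiency of MLEs}\label{s:eff}
By a \emph{loss function} we mean a symmetric quasi-convex $w:\R^m\to[0,\infty)$ of polynomial growth such that $w\wedge n$ is uniformly continuous for every $n$. Examples are $|x|^p$, $p>0$, and $1\wedge|x|$. Fix $\theta_0\in\Theta$ and put $\theta_T(h):=\theta_0+\varphi_T(\theta_0)h$. Let $\vartheta_T(h)$ be the same point in the parameterization \eqref{par2}.

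\begin{theorem}\label{t:minimax}
Let $M_T:\cV\to\R^m$ be linear maps with $M_T\varphi_T(\theta_0)\to M$.
\begin{enumerate}
\item Suppose $M=M\sP$, which always holds if $D\le1/2$. Then for every loss function $w$,
\begin{equation}\label{lam}
\lim_{c\to\infty}\varliminf_{T\to\infty}\inf_{\widetilde\theta_T}\sup_{|h|\le c}E^T_{\theta_T(h)}\bigl[w\bigl(M_T(\widetilde\theta_T-\theta_T(h))\bigr)\bigr]=\E\bigl[w(M\cI^{-1/2}Z)\bigr],
\end{equation}
where the infimum is over all estimators. The risk of $\widehat\theta_T$ converges to the right side, uniformly in $|h|\le c$ for every $c$.
\item If $M\ne M\sP$ and $w(x)=1\wedge|x|$, the left side of \eqref{lam} equals $1$.
\end{enumerate}
If instead $M_T\Psi_T(\theta_0)\to M=M\sP$, then \emph{(1)} holds for estimators of $\vartheta_T(h)$, and $\widehat\vartheta_T$ attains the bound.
\end{theorem}

Part (2) shows that the condition $M=M\sP$ is necessary: without it, no estimator of $\theta$ has a locally uniformly tight error in the normalization $M_T$.

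\subsection{Asymptotically Efficient Rates and Variances of Estimating $A$}
Taking $Mh=u$ shows that $\widehat A_T$ is efficient for every $D$, and that the efficient rate for the $(i,j)$ entry of $(\widetilde A_T-A)C_i^{-1}$ is $r_{ij}$. As an example, let $D<1/2$ and $S=\mathrm{diag}(s_i)$, and suppose that the true matrix is $A_0=\mathrm{diag}(\alpha_i)$. Then
\[
\cF(u)=\sum_{i,j}u_{ij}^2\frac{s_j}{2\pi s_i}\int_\R\frac{|\lambda|^{2(H_i-H_j)}}{\alpha_j^2+\lambda^2}\dd\lambda ,
\]
so the efficient variance for $A_{ij}$ is
\[
2\,\frac{s_i}{s_j}\,\alpha_j^{1-2(H_i-H_j)}\cos\bigl(\pi(H_i-H_j)\bigr).
\]
It equals the scalar value $2\alpha_i$ for $i=j$, and it vanishes as $H_i-H_j\to\pm1/2$.

\subsection{Asymptotically Efficient Rates and Variances of Estimating $\gamma$}
The local increment of $\gamma_i$ is $(U_T(u)\mu_0)_i+T^{H_i-1}v_i$. With the normalization $T^{\min(1/2,\,1-H_i)}$ we obtain
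\[
Mh=(U_\circ(u)\mu_0)_i\mathbf 1_{\{H_i\le1/2\}}+v_i\mathbf 1_{\{H_i\ge1/2\}} .
\]
Since $M=M\sP$, each component of $\widehat\gamma_T$ attains the minimax quadratic risk $\E[M\cI^{-1}M^*]$, for every $D$. In the setting of Remark~\ref{r:scalar} this risk is $2\gamma_0^2/\alpha_0$.

\subsection{Asymptotically Efficient Rates and Variances of Estimating $\mu$}
For $D\le1/2$, the efficient normalization is $T^{1-H}A_0(\widetilde\mu_T-\mu)$. The efficient covariance is the inverse of the Gram matrix $(\langle e_i,e_j\rangle_1)_{i,j}$. For every $D$, the error $T^{1-H_{\max}}(\widetilde\mu_T-\mu)$ corresponds to $Mh=A_0^{-1}\sum_{i:H_i=H_{\max}}v_ie_i$. Again $M=M\sP$, so $\widehat\mu_T$ is efficient. In the setting of Remark~\ref{r:scalar} the quadratic risk is $\sigma^2\lambda_H/\alpha_0^2$.

The lower bounds in \cite{CT} are stated with a supremum over $|\theta-\theta_0|<r$. Theorems~\ref{t:mle} and \ref{t:mu} allow any sequence $\theta_T\to\theta_0$. Hence the MLEs attain those bounds as well, when $T\to\infty$ and then $r\to0$.

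\section{Proof of Main Results}\label{s:proof}
\subsection{Preliminary Results}
The theorems rest on Proposition~\ref{p:lr} and on the following proposition. Both are proved in Sections~\ref{s:cm}--\ref{s:pkey}, which do not use the theorems.

\begin{proposition}\label{p:key}
Let $\theta_T\to\theta_0$ in $\Theta$. Then $(\Delta_T,\cI_T)\tol(\Delta,\cI)$ under $P^T_{\theta_T}$, and for every $p>0$,
\begin{equation}\label{moments}
\varlimsup_{T\to\infty}E^T_{\theta_T}\bigl[|\Delta_T|^p+|\cI_T|^p+(\det\cI_T)^{-p}\bigr]<\infty .
\end{equation}
\end{proposition}

We also need to compare the rate matrices at nearby points. For $y\in\R^d$, put $L_y(u,v):=(u,v-u^{(2)}y)$. Since $\cJ_2\subset\cR\times\cR^c$, we have, for all $u,u'\in\cU$,
\begin{equation}\label{nil}
u'^{(2)}u^{(2)}=0,\qquad \sP(0,u^{(2)}y)=0,\qquad \sP L_y=\sP,\qquad L_y^{-1}=L_{-y}.
\end{equation}

\begin{lemma}\label{l:alg}
Let $\theta$ lie in a compact subset of $\Theta$. For $h=(u,v)\in\cV$, put $\theta':=\theta+\varphi_T(\theta)h$ and $V:=U_T(u)A^{-1}$. There are constants $\varepsilon_T\to0$ such that the following hold.
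\begin{enumerate}
\item $|V|\lesssim|u|/\sqrt T$ and $|T^{-H}VT^H-u^{(2)}|\le\varepsilon_T|u|$.
\item If $|V|\le1/2$, then $T^{1-H}A(\mu'-\mu)=T^{-H}(I+V)^{-1}T^Hv$, and
\[
|T^{-H}(I+V)^{-1}T^H-(I-u^{(2)})|\le\varepsilon_T(|u|+|u|^2).
\]
\item Uniformly for bounded $h$ and $(u',v')$, we have $\varphi_T(\theta')^{-1}\varphi_T(\theta)=L_v+o(1)$ and
\[
\Psi_T(\theta)^{-1}\Psi_T(\theta')(u',v')=(u',(I-u^{(2)})v')+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $H_i\le H_{\max}-1/2$, then $V_{ij}=u_{ij}/r_{ij}$. In the other rows $r_{ij}=\sqrt T$ and $|V_{ij}|\lesssim|u|/r_{ij}$. The ratio $T^{H_j-H_i}/r_{ij}$ equals $1$ on $\cJ_2$ and tends to $0$ elsewhere.

(2) The identity follows from $A'=(I+V)A$ and $A'(\mu'-\mu)=\gamma'-A'\mu=T^{H-1}v$. For the estimate, write $(I+V)^{-1}=I-V+V^2(I+V)^{-1}$. After conjugation by $T^H$, the last term is $O(T^{D-1}|u|^2)$, and $D<1$.

(3) Let $(u'',v''):=\varphi_T(\theta')^{-1}\varphi_T(\theta)(u',v')$. If $H_i\le H_{\max}-1/2$, then
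\[
u''_{il}=r_{il}\sum_ju'_{ij}r_{ij}^{-1}[(I+V)^{-1}]_{jl}=u'_{il}+O(r_{il}/T)=u'_{il}+o(1).
\]
The other rows of $u''$ and $u'$ coincide. By (1), (2) and \eqref{nil},
\[
v''=v'-\bigl(T^{-H}U_T(u')A^{-1}T^H\bigr)\,T^{1-H}A(\mu'-\mu)=v'-u'^{(2)}v+o(1).
\]
Finally, $\Psi_T(\theta)^{-1}\Psi_T(\theta')$ acts on $\cU$ as the inverse of $u'\mapsto u''$, and on $\R^d$ as $T^{-H}(I+V)^{-1}T^H$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:mle}}
By \eqref{mle}, the normalized error is $\widehat h_T=(\widehat u_T,\widehat v_T):=\cI_T^{-1}\Delta_T$. Proposition~\ref{p:key} and Fatou's lemma give $\det\cI>0$ a.s. Hence $\widehat h_T\tol\cI^{-1}\Delta$. By \eqref{moments} and Cramer's rule, each moment of $\widehat h_T$ is bounded for large $T$, so all moments converge.

It remains to find the law of $\sP\cI^{-1}\Delta$. Let $\mathcal G$ be the $\sigma$-field generated by the bridges $(B^j_t-tB^j_1)_{t\in[0,1]}$, $j\notin\cR$. Let $\mathcal Y$ be the closed subspace of those $y\in\cC_1$ whose components outside $\cR$ are constant. For $y\in\mathcal Y$ and $j\notin\cR$, the function $t\mapsto\E[W_1(y)B^j_t]$ is linear. Therefore the Gaussian family $(W_1(y))_{y\in\mathcal Y}$ is independent of $\mathcal G$.

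Put $b'(h):=v-u^{(2)}(\dot B-B_1)$, and define $(\Delta',\cI')$ by \eqref{limit} with $b'$ in place of $b_\infty$. Since $\cJ_2\subset\cR\times\cR^c$, the element $b'(h)$ is $\mathcal G$-measurable and takes values in $\mathcal Y$. So $\delta_1(b'(h))=\sum_n\langle b'(h),y_n\rangle_1W_1(y_n)$ for an orthonormal basis $(y_n)$ of $\mathcal Y$. Given $\mathcal G$, the vector $\Delta'$ therefore has law $\mathcal N(0,\cI')$.

Now $b_\infty(h)=b'(L_{B_1}h)$. For $i\ne j$ we have $\E[B_1^jW_1(e_i)]=0$, and so $\delta_1(B_1^je_i)=B_1^jW_1(e_i)$. It follows that $\Delta=L_{B_1}^*\Delta'$ and $\cI=L_{B_1}^*\cI'L_{B_1}$. By \eqref{nil}, $\sP\cI^{-1}\Delta=\sP\cI'^{-1}\Delta'$. Given $\mathcal G$, this vector is centered normal with covariance $\sP\cI'^{-1}\sP=\sP\cI^{-1}\sP$. \qed

\subsection{Proof of Theorem~\ref{t:mu}}\label{s:pmu}
Apply Lemma~\ref{l:alg} with $\theta=\theta_T$ and $h=\widehat h_T$, and let $\Omega_T:=\{|V|\le1/2\}$. By part (1) and the moment bounds on $\widehat h_T$, the probability of $\Omega_T^c$ is $O(T^{-p})$ for every $p$. The truncation gives $|\Psi_T(\theta_T)^{-1}(\widehat\vartheta_T-\vartheta_T)|\lesssim T^2(1+|\widehat h_T|)$. Hence $\Omega_T^c$ contributes $o(1)$ to every moment.

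On $\Omega_T$ we have $|\widehat A_T^{-1}|\lesssim1$, so there is no truncation for large $T$. By part (2), on this event
\[
\bigl|\Psi_T(\theta_T)^{-1}(\widehat\vartheta_T-\vartheta_T)-(\widehat u_T,(I-\widehat u_T^{(2)})\widehat v_T)\bigr|\le\varepsilon_T(|\widehat h_T|^2+|\widehat h_T|^3).
\]
The claim now follows from Theorem~\ref{t:mle}. \qed

\subsection{Proof of Theorem~\ref{t:lan}}
Propositions~\ref{p:lr} and \ref{p:key} give \eqref{laq}, and hence (1) for \eqref{par1}. The point $\vartheta_0+\Psi_T(\theta_0)(u,v)$ corresponds to $\theta_0+\varphi_T(\theta_0)(u,v+T^{-H}VT^Hv)$. If $D\le1/2$, then $T^{-H}VT^H\to0$ by Lemma~\ref{l:alg}(1). This proves (1) for \eqref{par2}.

For (2), suppose that LAN holds with information $J$ in one of the parameterizations. Since $\gamma=A\mu$, the local parameter $th$, $t\in\R$, corresponds to $\theta=\theta_0+tl_Th+t^2n_T$. Here $l_T$ is a deterministic invertible linear map, and $n_T=n_T(h)\in\cV$ is deterministic and vanishes for \eqref{par1}. By \eqref{lr}, the log-likelihood ratio is a polynomial in $t$ of degree at most four. Using the LAN expansion at five values of $t$, we can compare the coefficients of $t^4$ and $t^2$. This gives, in probability,
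\[
\langle n_T,\Gamma_Tn_T\rangle\to0,\qquad\langle l_Th,\Gamma_Tl_Th\rangle-2\langle n_T,\zeta_T(\theta_0)\rangle\to\langle h,Jh\rangle .
\]
As $\cI$ is positive definite, the first limit forces $\varphi_T(\theta_0)^{-1}n_T\to0$, and so $\langle n_T,\zeta_T(\theta_0)\rangle\to0$. Thus $l_T^*\Gamma_Tl_T\to J$ in probability.

Since $J$ is positive definite, every deterministic sequence $k_T\ne0$ then satisfies $\langle k_T,\Gamma_Tk_T\rangle=c_T(1+o_P(1))$ with deterministic $c_T$. Take $k_T=\varphi_T(\theta_0)(e_ie_j^*,0)$ with $(i,j)\in\cJ_2$. By \eqref{laq}, $\langle k_T,\Gamma_Tk_T\rangle\tol\|e_i\dot B^j\|_1^2$. This is the squared norm of a non-zero centered Gaussian element, so it is not a.s.\ constant. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{t:minimax}}
\emph{Risk of the MLEs.} Let $M=M\sP$, $h_T\to h=(u,v)$ and $\theta_T=\theta_T(h_T)$. By Theorem~\ref{t:mle}, Lemma~\ref{l:alg}(3) and \eqref{nil},
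\[
M_T(\widehat\theta_T-\theta_T)\tol ML_{-v}\cI^{-1}\Delta=M\cI^{-1}\Delta
\]
with all moments, and the limit has the law of $M\cI^{-1/2}Z$. For $\widehat\vartheta_T$, Theorem~\ref{t:mu} gives the limit $M(\widehat u,(I-u^{(2)})(I-\widehat u^{(2)})\widehat v)$, which is the same vector by \eqref{nil}. Since $(h_T)$ is arbitrary, the risks converge uniformly in $|h|\le c$.

\emph{Lower bound.} By monotone convergence we may assume that $w$ is bounded and uniformly continuous. Uniformly in $|h|\le c$, we have $M_T(\theta_T(h)-\theta_0)=Mh+o(1)$. In the parameterization \eqref{par2}, Lemma~\ref{l:alg}(2), \eqref{nil} and $M=M\sP$ give $M_T(\vartheta_T(h)-\vartheta_0)=Mh+o(1)$. In both cases it suffices to bound $\sup_{|h|\le c}E^T_{\theta_T(h)}[w(Y_T-Mh)]$ from below for an arbitrary statistic $Y_T$.

For $\tau>1$, put $\Lambda:=\tau\sP+\tau^2(I-\sP)$, and give $h$ the prior $\nu_\tau:=\mathcal N(0,\Lambda^2)$. Let $\cI_T^0:=\varphi_T(\theta_0)^*\Gamma_T\varphi_T(\theta_0)$. Formula \eqref{lr} is valid for all $h\in\cV$, so the posterior is exactly Gaussian with covariance $(\cI_T^0+\Lambda^{-2})^{-1}$. Let $\rho(\Sigma)$ be the mean of $w$ under $\mathcal N(0,\Sigma)$. The function $\rho$ is bounded and continuous. Anderson's inequality \cite{An} says that the mean of $w$ under $\mathcal N(x,\Sigma)$ is at least $\rho(\Sigma)$ for every $x$. Therefore the supremum is at least
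\[
\int E^T_{\theta_T(h)}\bigl[\rho\bigl(M(\cI_T^0+\Lambda^{-2})^{-1}M^*\bigr)\bigr]\nu_\tau(\mathrm dh)-\|w\|_\infty\nu_\tau(|h|>c).
\]
Under $P^T_{\theta_T(h)}$ we have $\cI_T^0\tol L_v^*\cI L_v$, by Proposition~\ref{p:key} and Lemma~\ref{l:alg}(3). Let $T\to\infty$ and then $c\to\infty$. The left side of \eqref{lam} is then at least
\begin{equation}\label{bayes}
\int\E\bigl[\rho\bigl(ML_{-v}(\cI+\Xi^*\Xi)^{-1}L_{-v}^*M^*\bigr)\bigr]\nu_\tau(\mathrm dh),\qquad\Xi:=\Lambda^{-1}L_{-v}.
\end{equation}
We have $\Xi(u',v')=\Lambda^{-1}(u',v')+\tau^{-2}(0,u'^{(2)}v)$, and $u'^{(2)}v$ involves only the coordinates $v_j$, $j\notin\cR$. So $|\Xi|\lesssim\tau^{-1}+\tau^{-2}|\sP h|$, which tends to $0$ in $\nu_\tau$-probability as $\tau\to\infty$.

If $M=M\sP$, then $ML_{-v}=M$, and \eqref{bayes} tends to $\E[\rho(M\cI^{-1}M^*)]$. This proves (1). If $M\ne M\sP$, choose $i\in\cR$ with $M(0,e_i)\ne0$, and $j$ with $H_j=H_{\max}$. Then
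\[
|ML_{-v}(e_ie_j^*,0)|=|M(e_ie_j^*,0)+v_jM(0,e_i)|\to\infty
\]
in $\nu_\tau$-probability. The largest eigenvalue of the covariance in \eqref{bayes} thus tends to infinity in probability. For $w(x)=1\wedge|x|$, \eqref{bayes} tends to $1$. This proves (2). \qed

\subsection{Cameron-Martin Norms of Stationary Processes}\label{s:cm}
For $y\in L^2(\R)$, the Plancherel identity and the Cauchy-Schwarz inequality give
\begin{equation}\label{ext}
\|y\|_T^2\le\frac1{2\pi}\int\widehat y^{\,*}f^{-1}\widehat y\dd\lambda .
\end{equation}
The Fourier transform of $e^{-At}\mathbf 1_{\{t\ge0\}}$ is $G$, and $|G(\lambda)|\lesssim(1+|\lambda|)^{-1}$. Hence, for every matrix $U$ and vector $z$,
\begin{equation}\label{trans}
\sup_{T>0}\|Ue^{-A\,\cdot}z\|_T\lesssim|U||z| .
\end{equation}

Define a Hermitian matrix $Q_T(\lambda)$ by $\|e^{\ii\lambda\,\cdot}z\|_T^2=Tz^*Q_T(\lambda)z$ for $z\in\mathbb C^d$. By \eqref{scaling},
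\begin{equation}\label{q}
|\lambda|^{1/2-H}Q_T(\lambda)|\lambda|^{1/2-H}=q(T\lambda),\qquad q(x):=|x|^{1/2-H}Q_1(x)|x|^{1/2-H}.
\end{equation}
The next lemma is a continuous-time matrix version of the classical asymptotics of Christoffel functions \cite{GS}.

\begin{lemma}\label{l:q}
The matrix $Q_1(x)$ is finite for every $x\in\R$. We have $q_{ii}(x)\lesssim(1\wedge|x|)^{1-2H_i}$, and $q(x)-S(x)^{-1}\to0$ as $|x|\to\infty$.
\end{lemma}

\begin{proof}
Let $0\le\kappa(s)\lesssim(1+s^2)^{-1}$ and $|a|<1$. Then
\[
\int\kappa(s)|x+s|^a\dd s\lesssim(1\vee|x|)^a,\qquad\int_{|s|>|x|/2}\kappa(s)|x+s|^a\dd s\lesssim|x|^{a-1}.
\]
Each entry of $f$ and of $f^{-1}$ is positively homogeneous of some degree $a\in(-1,1)$. Dominated convergence on $\{|s|\le|x|/2\}$ therefore gives, as $|x|\to\infty$,
\begin{equation}\label{conv}
|x|^{\mp(1/2-H)}\Bigl(\int\kappa(s)f(x+s)^{\pm1}\dd s\Bigr)|x|^{\mp(1/2-H)}=S(x)^{\pm1}\int\kappa+o(1).
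\end{equation}
Apply \eqref{ext} to $y(t)=e^{\ii xt}z\mathbf 1_{(0,1)}(t)$. This yields $Q_1(x)\le\int\kappa(s)f(x+s)^{-1}\dd s$, where $\kappa=|\widehat{\mathbf 1}_{(0,1)}|^2/(2\pi)$ has integral $1$. The finiteness, the bound on $q_{ii}$, and $z^*q(x)z\le z^*S(x)^{-1}z+o(1)$ follow.

For the reverse inequality, take a real non-zero $\chi\in C_c^\infty(0,1)$ and put $\phi(t):=\chi(t)e^{\ii xt}|x|^{H-1/2}S(x)^{-1}z$. By \eqref{conv}, $\|\phi\|_f^2=z^*S(x)^{-1}z\int\chi^2+o(1)$. Also $(\phi,e^{\ii x\,\cdot}|x|^{1/2-H}z)=z^*S(x)^{-1}z\int\chi$. So
\[
z^*q(x)z\ge z^*S(x)^{-1}z\,\frac{(\int\chi)^2}{\int\chi^2}+o(1),
\]
and the ratio can be made arbitrarily close to $1$.
\end{proof}

For $m(\lambda)=U_1G(\lambda)+U_2$ with real matrices $U_1$ and $U_2$, put
\[
\xi[m]:=U_1\bar X+U_2\dot B,\qquad k[m](\lambda):=|\lambda|^Hm(\lambda)|\lambda|^{-H}.
\]
Then $(\phi,\xi[m])=\int\widehat\phi^{\,*}m\dd\cZ$. For $\beta\in(0,1)$, we say that $m$ is \emph{of type $(i,\beta)$} if its rows other than the $i$-th vanish and, for some $\epsilon>0$,
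\[
|k[m](\lambda)|\lesssim|\lambda|^{H_i-\beta}\quad(|\lambda|\le1),\qquad|k[m](\lambda)|\lesssim|\lambda|^{-1/2-\epsilon}\quad(|\lambda|\ge1).
\]

\begin{lemma}\label{l:xi}
Let $m$ be of type $(i,\beta)$ and $k=k[m]$. For every $T>0$, $\xi[m]$ is a centered Gaussian element of $\cC_T$, and
\begin{equation}\label{trace}
\E\|\xi[m]\|_T^2=\frac T{2\pi}\int\tr\bigl(q(T\lambda)k(\lambda)S(\lambda)k(\lambda)^*\bigr)\dd\lambda .
\end{equation}
For $T\ge1$, the contribution of $\{|\lambda|<1/T\}$ to the right side is $O(T^{2(\beta-H_i)})$, and the covariance operator of $\xi[m]$ has norm $O(1+T^{2(\beta-H_i)})$. Formula \eqref{trace} also holds for finite sums of functions of arbitrary types.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:q}, the integrand is $\lesssim(1\wedge|T\lambda|)^{1-2H_i}|k(\lambda)|^2$. So the right side of \eqref{trace} is finite; call it $c$. For $T\ge1$ the low-frequency contribution is
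\[
\lesssim T^{2-2H_i}\int_0^{1/T}\lambda^{1-2\beta}\dd\lambda\lesssim T^{2(\beta-H_i)}.
\]
Let $(\phi_n)$ be a complete $\|\cdot\|_f$-orthonormal system in $C_c^\infty((0,T);\R^d)$, and let $(y_n)$ be the dual basis of $\cC_T$. Since $(\phi,e^{\ii\lambda\,\cdot}z)=\widehat\phi(\lambda)^*z$, we have
\[
\sum_n\widehat\phi_n\widehat\phi_n^{\,*}=TQ_T,\qquad\widehat\phi\,\widehat\phi^{\,*}\le\|\phi\|_f^2\,TQ_T .
\]
Moreover,
\begin{equation}\label{var}
\E(\phi,\xi[m])^2=\frac1{2\pi}\int\widehat\phi^{\,*}|\lambda|^{1/2-H}kS(\lambda)k^*|\lambda|^{1/2-H}\widehat\phi\dd\lambda .
\end{equation}
With \eqref{q}, this gives $\sum_n\E(\phi_n,\xi[m])^2=c$ and $\E(\phi,\xi[m])^2\le c\|\phi\|_f^2$. The first relation shows that $\sum_n(\phi_n,\xi[m])y_n$ converges in $L^2(\PP;\cC_T)$. The second shows that its sum has the same pairing as $\xi[m]$ with every test function, so the two coincide a.s. This proves \eqref{trace}, and the argument applies equally to sums.

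The norm of the covariance operator is the supremum of \eqref{var} over $\|\phi\|_f\le1$. The frequencies $|\lambda|\ge1/T$ contribute $\lesssim\sup_{|\lambda|\ge1/T}|k(\lambda)|^2\lesssim1+T^{2(\beta-H_i)}$. The others contribute at most the low-frequency part of \eqref{trace}.
\end{proof}

\begin{lemma}\label{l:type}
For $(i,j)\in\cJ$, let $m_{ij}:=e_ie_j^*C_iG$.
\begin{enumerate}
\item If $(i,j)\in\cJ_0$, then $m_{ij}$ is of type $(i,\beta)$ for some $\beta<H_i+1/2$.
\item If $(i,j)\in\cJ_1\cup\cJ_2$, then $m_{ij}$ is of type $(i,H_j)$, and for $|\lambda|\le1$ we have $k[m_{ij}](\lambda)=|\lambda|^{H_i-H_j}e_ie_j^*+O(1)$.
\item If $(i,j)\in\cJ_2$, then $e_ie_j^*$ is of type $(i,H_j)$, and $m_{ij}-e_ie_j^*$ is of type $(i,H_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $(i,l)$ entry of $k[m_{ij}]$ is $|\lambda|^{H_i-H_l}(C_iG)_{jl}$.

Suppose $H_i>H_{\max}-1/2$. Then $C_i=I$ and $(i,j)\in\cJ_0$. For $|\lambda|\ge1$ we have $G=(\ii\lambda)^{-1}I+O(\lambda^{-2})$, so $|k[m_{ij}]|\lesssim|\lambda|^{H_i-H_j-1}+|\lambda|^{-1}$, where $H_i-H_j<1/2$. Since $G$ is bounded, $m_{ij}$ is of type $(i,H_{\max})$.

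Suppose $H_i\le H_{\max}-1/2$. Then $C_i=A$ and $H_i<1/2$. For $|\lambda|\ge1$ we have $|k[m_{ij}]|\lesssim|\lambda|^{H_i-1}$. For $|\lambda|\le1$, the identity $AG=I-\ii\lambda G$ gives $k[m_{ij}]=|\lambda|^{H_i-H_j}e_ie_j^*+O(|\lambda|^{H_i})$. So $m_{ij}$ is of type $(i,H_j)$. This proves (1) and (2).

Part (3) follows from (2) and $k[e_ie_j^*]=|\lambda|^{H_i-H_j}e_ie_j^*$.
\end{proof}

In particular, $b_\infty(h)$ is an affine element of $\cC_1$. Also $\cF(u)<\infty$, because the integrand in \eqref{F} equals $\tr(S(\lambda)^{-1}k_0S(\lambda)k_0^*)$ with $k_0:=k[U_\circ(u)G]\in L^2(\R)$.

\subsection{Proof of Proposition~\ref{p:lr}}
\emph{Part (1).} We use the affine case of Ramer's theorem \cite{Ra}; see also \cite[Section 6.4]{Bo}. It concerns an affine $b$ whose operator $K$ makes $I-K$ invertible. It states that under
\[
|{\det}_2(I-K)|\exp\bigl(\delta_T(b)-\tfrac12\|b\|_T^2\bigr)\dd\PP
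\]
the process $B-\int_0^\cdot b\dd t$ on $[0,T]$ has the law that $B$ has under $\PP$. If $z_n$ are the non-zero eigenvalues of $K$, then ${\det}_2(I-K)=\prod_n(1-z_n)e^{z_n}$, and $\tr K^2=\sum_nz_n^2$ by Lidskii's theorem \cite{Si}.

For $U\in\cU$, the function $UG$ is a linear combination of the $m_{ij}$. By \eqref{stat}, \eqref{trans} and Lemmas~\ref{l:q}--\ref{l:type}, $b=g-UX$ is a square integrable Gaussian element of $\cC_T$. It is affine because $X$ is a continuous affine function of $(B_t)_{t\in[0,T]}$. Its operator is $Ky=-Ux$, where $x(t):=\E[W_T(y)X_t]$. The function $x$ is continuous, $x(0)=0$, and $\dot x=-Ax+y$ in the sense of distributions.

Suppose $Ky=zy$ with a complex $z\ne0$. Then $\dot x=-(A+z^{-1}U)x$, so $x=0$ and $y=0$. Thus the compact operator $K$ has no non-zero eigenvalue. It follows that $I-K$ is invertible, ${\det}_2(I-K)=1$ and $\tr K^2=0$. Finally, $X$ also solves \eqref{sde} with parameter $\theta+(U,g)$ and driving path $B-\int_0^\cdot b\dd t$. Since $X$ and $B$ generate the same $\sigma$-field on $[0,T]$, we obtain \eqref{lr}.

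\emph{Part (2).} Fix a real $\chi\in C_c^\infty(0,T)$ with $\int\chi^2=1$. For integers $n\ge1$, put
\[
Y_n:=n^{H-1/2}\int\chi(t)e^{-\ii nt}\dd X_t,
\]
where the integral is defined by integration by parts. Let $Y_n^\circ$ be the same quantity for $\bar X$. The last term of \eqref{stat} is smooth, so $\|Y_n-Y_n^\circ\|_{L^4(\PP)}=O(n^{-2})$. Put
\[
a_n(\lambda):=\widehat\chi(n-\lambda)\,n^{H-1/2}\,\ii\lambda G(\lambda)\,|\lambda|^{1/2-H}S(\lambda)^{1/2}.
\]
Then
\[
\E[Y_n^\circ Y_{n'}^{\circ*}]=\frac1{2\pi}\int a_na_{n'}^*\dd\lambda,\qquad\E[Y_n^\circ Y_{n'}^{\circ\top}]=\frac1{2\pi}\int a_n(\lambda)a_{n'}(-\lambda)^\top\dd\lambda .
\]
Let $A_n:=n^{H-1}An^{-H}$, which is bounded in $n$. We have $\ii\lambda G(\lambda)=I+\ii A/\lambda+O(\lambda^{-2})$, and conjugation by $n^H$ increases norms by a factor of at most $n$. So for $|\lambda-n|\le n/2$,
\[
a_n(\lambda)=\widehat\chi(n-\lambda)\Bigl[(I+\ii A_n)S^{1/2}+O\Bigl(\frac{1+|\lambda-n|}n\Bigr)\Bigr].
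\]
For $|\lambda-n|>n/2$, the rapid decay of $\widehat\chi$ gives $|a_n(\lambda)|^2\lesssim(1+|\lambda-n|)^{-4}|f(\lambda)|/(1+\lambda^2)$. Consequently,
\begin{equation}\label{YY}
\E[Y_n^\circ Y_n^{\circ*}]=(I+\ii A_n)S(I+\ii A_n)^*+O(n^{-1}),
\end{equation}
and $\int_{|\lambda-n|\ge s}|a_n|^2\dd\lambda\lesssim(1+s)^{-4}$ for $s\ge0$. By the Cauchy-Schwarz inequality, both covariances of $Y_n^\circ$ and $Y_{n'}^\circ$ are $O((1+|n-n'|)^{-2})$.

Let $\mathcal K:=\{l:H_l<1/2\}$ and $(i,j)\notin\cJ$. Then $i\notin\mathcal K$ and $j\in\mathcal K$. Outside the block $\mathcal K^c\times\mathcal K$, the entries of $A_n$ are $O(n^{-1/2-\epsilon})$ for some $\epsilon\in(0,1/2)$. Hence the $(i,\mathcal K)$ block of \eqref{YY} is $S_{i\mathcal K}+\ii(A_n)_{i\mathcal K}S_{\mathcal{KK}}+O(n^{-1/2-\epsilon})$. Define
\[
\psi_n:=\operatorname{Im}\bigl[(Y_nY_n^*-S)_{i\mathcal K}\,(S_{\mathcal{KK}})^{-1}\bigr]_j,\qquad c_n:=n^{H_i-H_j-1},\qquad s_\ell:=\sum_{n\le\ell}c_n^2,
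\]
and define $\psi_n^\circ$ likewise from $Y_n^\circ$. Then $\E\psi_n^\circ=A_{ij}c_n+O(n^{-1/2-\epsilon})$ and $\|\psi_n-\psi_n^\circ\|_{L^2(\PP)}=O(n^{-2})$. Wick's formula gives $|\mathrm{Cov}(\psi_n^\circ,\psi_{n'}^\circ)|\lesssim(1+|n-n'|)^{-4}$. These bounds and the Cauchy-Schwarz inequality yield
\[
\E\Bigl(s_\ell^{-1}\sum_{n\le\ell}c_n\psi_n-A_{ij}\Bigr)^2\lesssim s_\ell^{-1}.
\]
Since $H_i-H_j\ge1/2$, we have $s_\ell\to\infty$. Choose $\ell_p$ with $s_{\ell_p}\ge p^2$; this choice does not depend on $\theta$. Along $(\ell_p)$, the statistics $s_\ell^{-1}\sum_{n\le\ell}c_n\psi_n$ converge a.s.\ to $A_{ij}$. \qed

\subsection{Proof of Proposition~\ref{p:key}}\label{s:pkey}
In this proof $X$, $\mu$, $G$ and $C_i$ correspond to $\theta_T$. We have $\langle h,\Delta_T\rangle=\delta_T(b_T(h))$ and $\langle h,\cI_Th\rangle=\|b_T(h)\|_T^2$, where $b_T(h):=T^{H-1}v-U_T(u)(X-\mu)$.

\emph{Step 1: decomposition.} Put
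\[
\eta_T(u):=-U_T(u^{(0)}+u^{(1)})(X-\E X).
\]
By \eqref{stat} and \eqref{trans}, replacing $X-\mu$ or $X-\E X$ by $\bar X$ changes $b_T(h)$ or $\eta_T(u)$ by $O(T^{-1/2})$ in $L^2(\PP;\cC_T)$. For $(i,j)\in\cJ_2$, Lemmas~\ref{l:xi} and \ref{l:type}(3) give $\E\|\xi[m_{ij}]-e_i\dot B^j\|_T^2=O(T)=o(r_{ij}^2)$.

The isometry \eqref{scaling} sends $T^{H-1}v$ to $v$. For $(i,j)\in\cJ_2$, it sends $r_{ij}^{-1}e_i\dot B^j$ to $e_i\dot B^{(T),j}$. The elements $b_T(h)$ and $\eta_T(u)$ are functions of $(B^{(T)}_s)_{s\in[0,1]}$, whose law does not depend on $T$. We may therefore transfer them to $\cC_1$ and replace $B^{(T)}$ by $B$, keeping the same names. Then
\begin{equation}\label{dec}
b_T(h)=\eta_T(u)+b_\infty(h)+o(1)\quad\text{in }L^2(\PP;\cC_1).
\end{equation}

\emph{Step 2: the operator $K_T$ of $\eta_T(u)$.} We claim that
\begin{equation}\label{K}
\tr K_T^2=0,\qquad\|K_T\|_\op\to0,\qquad\|K_T\|_\HS^2=\E\|\eta_T(u)\|_1^2\to\cF(u).
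\end{equation}
The first assertion follows from Proposition~\ref{p:lr}(1). The other two concern the covariance operator only. By Step 1, it suffices to prove them for $\sum_{(i,j)\in\cJ_0\cup\cJ_1}u_{ij}r_{ij}^{-1}\xi[m_{ij}]$ in $\cC_T$.

For these pairs, Lemma~\ref{l:type} gives $1+T^{2(\beta-H_i)}=o(r_{ij}^2)$. By Lemma~\ref{l:xi}, the covariance operator tends to $0$ in norm, and the frequencies $|\lambda|<1/T$ are negligible in \eqref{trace}. Put $k_l:=\sum_{(i,j)\in\cJ_l}u_{ij}k[m_{ij}]$ for $l=0,1$. The rest of \eqref{trace} is
\[
\frac1{2\pi}\int_{|\lambda|\ge1/T}\tr\Bigl(q(T\lambda)\Bigl(k_0+\frac{k_1}{\sqrt{\log T}}\Bigr)S(\lambda)\Bigl(k_0+\frac{k_1}{\sqrt{\log T}}\Bigr)^*\Bigr)\dd\lambda .
\]
Here $q(T\lambda)$ is bounded. By Lemma~\ref{l:type}, $|k_0|^2$ and $|k_0||k_1|$ have integrable majorants that do not depend on $T$. So the cross terms tend to $0$. By Lemma~\ref{l:q} and dominated convergence, the term quadratic in $k_0$ tends to the integral in \eqref{F}. For $|\lambda|\le1$ we have $k_1=|\lambda|^{-1/2}u^{(1)}+O(1)$, so the term quadratic in $k_1$ is
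\[
\frac1{2\pi\log T}\int_{1\le|x|\le T}\tr\bigl(q(x)u^{(1)}S(x)u^{(1)*}\bigr)\frac{\mathrm dx}{|x|}+o(1)\to\frac1\pi\tr\bigl(S^{-1}u^{(1)}Su^{(1)*}\bigr).
\]
This proves \eqref{K}.

\emph{Step 3: convergence in law.} Fix an orthonormal basis $(y_n)$ of $\cC_1$, and let $\Pi_n$ be the projection onto the span of $y_1,\dots,y_n$. By \eqref{K},
\[
\mathrm{Var}\bigl[\|\eta_T(u)\|_1^2\bigr]=2\|K_TK_T^*\|_\HS^2\le2\|K_T\|_\op^2\|K_T\|_\HS^2\to0 .
\]
Also, with norms in $L^2(\PP;\cC_1)$,
\[
\E|\langle\eta_T(u),b_\infty(h)\rangle_1|\le\sqrt n\,\|K_T\|_\op\|b_\infty(h)\|_{L^2}+\|K_T\|_\HS\|(I-\Pi_n)b_\infty(h)\|_{L^2}.
\]
The right side tends to $0$ when $T\to\infty$ and then $n\to\infty$. By \eqref{dec} and polarization, $\cI_T\to\cI$ in $L^1(\PP)$.

We can write $\delta_1(\eta_T(u))=\sum_l\kappa_l(Z_l^2-1)$, where the $Z_l$ are independent standard normal variables and the $\kappa_l$ are the eigenvalues of $(K_T+K_T^*)/2$. By \eqref{iso} and \eqref{K}, the variance tends to $\cF(u)$, and $\max_l|\kappa_l|\to0$. Lyapunov's theorem gives $\delta_1(\eta_T(u))\tol\mathcal N(0,\cF(u))$.

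The operator $(I-\Pi_n)K_T(I-\Pi_n)$ is within $2\sqrt n\|K_T\|_\op$ of $K_T$ in Hilbert-Schmidt norm. The corresponding divergence is independent of $W_1(y_1),\dots,W_1(y_n)$. By \eqref{iso}, it follows that
\[
\E\bigl[Ye^{\ii\delta_1(\eta_T(u))}\bigr]\to\E[Y]\,e^{-\cF(u)/2}
\]
for every bounded function $Y$ of finitely many $W_1(y_n)$. By approximation in $L^1(\PP)$, this extends to every bounded measurable function $Y$ of $(B_s)_{s\in[0,1]}$. Since $\eta_T$ is linear in $u$, \eqref{dec} and \eqref{iso} now give $(\Delta_T,\cI_T)\tol(\Delta,\cI)$.

\emph{Step 4: moments.} The entries of $\Delta_T$ and $\cI_T$ lie in the sum of the Wiener chaoses of order at most two, and they are bounded in $L^1(\PP)$. All $L^p$ norms are equivalent on this space by hypercontractivity \cite{Nu}. This gives the bounds on the positive moments.

Let $\Pi$ be the projection in $\cC_1$ onto the orthogonal complement of the constants, and define a symmetric matrix $R_T$ on $\cU$ by $\langle u,R_Tu\rangle:=\|\Pi b_T(u,0)\|_1^2$. Since $b_T(0,v)=v$, $R_T$ is a Schur complement in $\cI_T$, and $\det\cI_T=\det Q_1(0)\det R_T$ with $\det Q_1(0)>0$. It remains to bound the negative moments of the least eigenvalue $\lambda_{\min}(R_T)$.

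Let $\Sigma_T(u)$ be the covariance operator of $\Pi b_T(u,0)$, and put $\Phi_{T,u}(s):=\det(I+2s\Sigma_T(u))$. This is an entire function with non-negative Taylor coefficients. For $s\ge0$, diagonalizing $\Sigma_T(u)$ gives
\begin{equation}\label{laplace}
\E e^{-s\langle u,R_Tu\rangle}\le\E e^{-s\|\Pi b_T(u,0)-\E\Pi b_T(u,0)\|_1^2}=\Phi_{T,u}(s)^{-1/2}.
\end{equation}
Let $u_T\to u$ be unit vectors, and let $\Sigma$ be the covariance operator of $\Pi u^{(2)}\dot B$. Since $I-\Pi$ has finite rank, Steps 1--3 show that the squared norm in \eqref{laplace}, taken at $u_T$, converges in probability to $\cF(u)+\|\Pi u^{(2)}\dot B\|_1^2$. Hence
\[
\Phi_{T,u_T}(s)\to e^{2s\cF(u)}\det(I+2s\Sigma),\qquad s\ge0 .
\]
Because $|\Phi_{T,u_T}(s)|\le\Phi_{T,u_T}(|s|)$ on $\mathbb C$, Vitali's theorem shows that the Taylor coefficients converge.

All coefficients of the limit are positive. This is clear if $\cF(u)>0$. Otherwise some row of $u^{(2)}$, say the $i$-th, is non-zero. Then $\E(\phi e_i,u^{(2)}\dot B)^2=\|\phi\,u^{(2)*}e_i\|_f^2>0$ for every non-zero scalar test function $\phi$. So $u^{(2)}\dot B$ is not confined to a finite-dimensional subspace, and $\Sigma$ has infinitely many positive eigenvalues.

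By compactness of the unit sphere, for each $n$ there are $\epsilon_n>0$ and $T_n$ such that $\Phi_{T,u}(s)\ge\epsilon_ns^n$ for all $T\ge T_n$, $|u|=1$ and $s\ge0$. Markov's inequality and \eqref{laplace} with $s=1/x$ give
\[
\sup_{|u|=1}\PP\bigl[\langle u,R_Tu\rangle\le x\bigr]\le e\,\epsilon_n^{-1/2}x^{n/2},\qquad x>0,\ T\ge T_n .
\]
We finish with the covering argument used for Malliavin matrices \cite[Lemma 2.3.1]{Nu}. For $x\le1$, take an $x^2$-net of the unit sphere of $\cU$ with $O(x^{-2d^2})$ points. If $\lambda_{\min}(R_T)\le x$ and $|R_T|\le1/x$, then $\langle u,R_Tu\rangle\le3x$ at some point of the net. Therefore, for $T\ge T_n$ and with a constant depending on $n$,
\[
\PP\bigl[\lambda_{\min}(R_T)\le x\bigr]\lesssim x^n\,\E|R_T|^n+x^{n/2-2d^2}.
\]
Since $|R_T|\lesssim|\cI_T|$ and $n$ is arbitrary, \eqref{moments} follows. \qed

\end{document}
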